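# Step-size damping in three-term PRP algorithms: sharp convergence conditions and complexity without a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Yang and Zhang (*Numer. Algorithms*, 2022) multiplied the correction term of the three-term PRP direction by the previous step size $\alpha$. They proved $\liminf\|g_k\|=0$ under the weak Wolfe-Powell line search for $C^1$ functions with a bounded level set. We remove the level set assumption and determine which nonnegative nondecreasing factors $\phi(\alpha)$ can replace $\alpha$. For the same line search and every dimension $n\ge2$, we prove the following: (i) $\liminf\|g_k\|=0$ is guaranteed for all $C^1$ functions bounded below if and only if $\phi(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$; (ii) it is guaranteed for all $C^1$ functions with a bounded level set if and only if $\phi(0+)=0$; (iii) for $\phi(\alpha)=\mu\alpha^p$ with $\mu,p>0$, and functions bounded below with a $\nu$-Hölder gradient, the worst-case number of iterations needed to reach $\|g_k\|\le\epsilon$ is $\Theta(\epsilon^{-1-1/\min\{\nu,2p\}})$; (iv) for the original algorithm with a bounded level set, $\min\{\|g_k\|,\|g_{k+1}\|\}\to0$, but $\|g_k\|$ need not tend to zero.

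**Keywords** Conjugate gradient · Nonconvex functions · Global convergence · Iteration complexity · Non-Lipschitz gradient

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

in which $f$ is of class $C^1$ and may be nonconvex. Write $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient (CG) method starts with $d_0=-g_0$ and takes steps

$$x_{k+1}=x_k+\alpha_kd_k.\tag{1.2}$$

The Polak-Ribière-Polyak (PRP) method [10, 11] uses $d_{k+1}=-g_{k+1}+(g_{k+1}^Ty_k/\|g_k\|^2)d_k$. The step size $\alpha_k>0$ is commonly chosen by the weak Wolfe-Powell (WWP) conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

Throughout, $0<\delta<\sigma<1$ are arbitrary and fixed. The strong Wolfe conditions replace (1.4) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

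Powell [12] showed that the PRP method can fail on nonconvex problems. Gilbert and Nocedal [5] obtained convergence for its nonnegative truncation under a sufficient descent condition. Zhang, Zhou and Li [16] introduced a three-term variant, MPRP, which satisfies $g_k^Td_k=-\|g_k\|^2$ automatically, and proved convergence with an Armijo-type search. Three-term variants suited to Wolfe searches are given in [8, 13]. These convergence theorems assume a Lipschitz gradient. So do the complexity bounds of [2, 9], which rely on restart tests.

Two earlier works are closest to ours. Li, Ni and Zhang [6] treat $C^1$ functions bounded below. They cap the CG parameter so that the angle between $d_k$ and $-g_k$ stays away from $\pi/2$ by construction, and they state the conclusion $g_k\to0$ for that method. Yuan, Yang and Zhang [15] use no cap, truncation or restart. They multiply the MPRP correction by the last step size, and their main result [15, Theorem 1] is that

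$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.5}$$

under the WWP search, provided that $f\in C^1$ and the initial level set is bounded. Their directions obey no uniform angle bound, as the proof of Theorem 6(b) will show, so the argument of [6] does not apply to them.

The proof in [15] depends on compactness and gives no rate. Is compactness needed, how much damping is needed, and how fast is the convergence? We answer these questions for the family in which the factor $\alpha$ is replaced by a nonnegative nondecreasing function $\phi(\alpha)$. The necessity statements and lower bounds require $n\ge2$.

- Relation (1.5) is guaranteed for every $C^1$ function bounded below exactly when $\phi(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$. The level set and the gradient may be unbounded, and the gradient need not be uniformly continuous. This covers the algorithm of [15].
- Under the assumptions of [15], (1.5) is guaranteed exactly when $\phi(0+)=0$.
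- For $\phi(\alpha)=\mu\alpha^p$ and functions bounded below with a $\nu$-Hölder gradient, the exact iteration complexity exponent is $1+1/\min\{\nu,2p\}$. In particular, the algorithm of [15] has the order $\epsilon^{-1-1/\nu}$ known for the gradient method [14].
- For the algorithm and assumptions of [15], the smaller of two consecutive gradient norms tends to zero. The full gradient sequence need not.

Section 2 defines the algorithm. Section 3 proves the convergence theorems and Section 4 the complexity bound. Section 5 shows that these results are sharp.

## 2 Motivation and algorithm

Let $\phi:(0,\infty)\to[0,\infty)$ be nondecreasing, and put $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\phi(\alpha_k)\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{\|g_k\|^2}.\tag{2.1}$$

The choices $\phi\equiv0$, $\phi\equiv1$ and $\phi(\alpha)=\alpha$ give steepest descent, MPRP and the direction of [15], respectively.

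The line search makes $\alpha_k\|g_k\|^2$ summable when $f$ is bounded below. We shall see that the growth of the directions is governed by $\phi(\alpha_k)\|g_k\|$. Comparing these two quantities suggests that $\sqrt\alpha$ is the critical factor.

**Algorithm 1: Three-term PRP algorithm with damping function $\phi$**

- Step 0: Choose $x_0\in\mathbb R^n$ and a tolerance $\epsilon\ge0$. Put $d_0=-g_0$ and $k=0$.
- Step 1: If $\|g_k\|\le\epsilon$, stop.
- Step 2: Choose any $\alpha_k>0$ for which (1.3) and (1.4) hold, and define $x_{k+1}$ by (1.2).
- Step 3: Form $d_{k+1}$ by (2.1), increase $k$ by one, and return to Step 1.

A *run* is any sequence that Algorithm 1 can generate. Asymptotic statements refer to infinite runs with $\epsilon=0$.

*Remark 2.1* The family contains methods with quadratic termination. Take $\phi(\alpha)=\min\{1,\mu\sqrt\alpha\}$ and a strictly convex quadratic whose Hessian $Q$ satisfies $\|Q\|\le\mu^2$. In the linear CG method, conjugacy gives $d_k^TQd_k\le g_k^TQg_k$. Hence $\alpha_k=\|g_k\|^2/d_k^TQd_k\ge\mu^{-2}$ and $\phi(\alpha_k)=1$. With exact line searches, (2.1) therefore reproduces linear CG. Theorems 1 and 3 apply to this $\phi$.

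## 3 The global convergence of Algorithm 1

We use the notation

$$\gamma_k=\|g_k\|,\qquad r_k=\frac{\|d_k\|}{\gamma_k},\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad \Delta_k=\alpha_k\gamma_k^2,$$

and $S=\{x\mid f(x)\le f(x_0)\}$.

**Assumption I** The function $f$ is of class $C^1$ on $\mathbb R^n$ and $\inf f>-\infty$.

Under this assumption a WWP step exists along every descent direction. The first identity of the next lemma is the descent property of [15, 16].

**Lemma 1** *Under Assumption I, every run satisfies*

$$g_k^Td_k=-\gamma_k^2,\qquad r_k\ge1,\qquad \ell_k=\Delta_kr_k/\gamma_k,\tag{3.1}$$

$$\sum_k\Delta_k\le\frac{f(x_0)-\inf f}{\delta},\tag{3.2}$$

$$\|y_k\|\ge(1-\sigma)\gamma_k/r_k,\tag{3.3}$$

*and, when $\gamma_{k+1}>0$,*

$$r_{k+1}\le1+\phi(\alpha_k)\Big(1+\frac{\gamma_{k+1}}{\gamma_k}\Big)r_k.\tag{3.4}$$

*Proof* The numerator in (2.1) is orthogonal to $g_{k+1}$, which gives (3.1). Condition (1.3) now reads $\delta\Delta_k\le f(x_k)-f(x_{k+1})$, and summation gives (3.2). Condition (1.4) gives $y_k^Td_k\ge(1-\sigma)\gamma_k^2$, and hence (3.3).

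The numerator in (2.1) is unchanged when $y_k$ is replaced by its component $y'$ orthogonal to $d_k$. By Bessel's inequality, its squared norm is

$$(g_{k+1}^Ty')^2\|d_k\|^2+(g_{k+1}^Td_k)^2\|y'\|^2\le\gamma_{k+1}^2\|d_k\|^2\|y'\|^2.$$

Since $\|y'\|\le\gamma_k+\gamma_{k+1}$, we obtain (3.4). □

**Theorem 1** *Let Assumption I hold. Suppose that either*

(a) *$\phi(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$, or*

(b) *$\phi(0+)=0$ and $g$ is bounded on $S$, as it is when $S$ is bounded.*

*Then every infinite run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Suppose instead that $\gamma_k\ge\epsilon_0>0$ for all $k$. By (3.2), $\Delta_k\to0$ and $\alpha_k\le\Delta_k/\epsilon_0^2\to0$. Put $u_k=r_k/\gamma_k$. Dividing (3.4) by $\gamma_{k+1}$ gives

$$u_{k+1}\le\frac1{\epsilon_0}+m_ku_k,\qquad m_k=\phi(\alpha_k)\Big(1+\frac{\gamma_k}{\gamma_{k+1}}\Big)\le\frac{2\phi(\alpha_k)\gamma_k}{\epsilon_0}.$$

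In case (a), $\phi(\alpha_k)\gamma_k=O(\sqrt{\Delta_k})\to0$. In case (b), $\phi(\alpha_k)\to0$ and $\gamma_k$ is bounded. In both cases $m_k\le1/2$ for large $k$, so $U=\sup_ku_k$ is finite.

By (3.1) and (3.2),

$$\sum_k\ell_k\le U\sum_k\Delta_k<\infty.$$

Thus $x_k$ converges, and continuity of $g$ at the limit gives $y_k\to0$. But (3.3) gives $\|y_k\|\ge(1-\sigma)/U$ for every $k$, a contradiction. □

When the level set is bounded, the conclusion of [15, Theorem 1] can also be strengthened.

**Theorem 2** *Let Assumption I hold, let $S$ be bounded, and let $\phi(\alpha)=O(\alpha)$ as $\alpha\to0$. Then every infinite run satisfies*

$$\lim_{k\to\infty}\min\{\|g_k\|,\|g_{k+1}\|\}=0.$$

*Proof* Suppose that $\gamma_k,\gamma_{k+1}\ge\epsilon_0>0$ for all $k$ in an infinite set $K$. Along $K$ we have $\alpha_k\to0$. Since $\alpha_kr_k=\ell_k/\gamma_k$, (3.4) gives a constant $C$ such that

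$$r_{k+1}\le1+C\ell_k(\gamma_k+\gamma_{k+1})/\gamma_k^2$$

for large $k\in K$. The right side is bounded because $S$ is compact. So $\gamma_{k+1}/r_{k+1}$ is bounded away from zero on $K$, and by (3.3) so is $\|y_{k+1}\|$. On the other hand, (3.1) and (3.2) give $\ell_{k+1}\to0$ along $K$. This contradicts the uniform continuity of $g$ on $S$. □

*Remark 3.1* The line search cannot be replaced by unit steps. For $n=1$ the correction in (2.1) vanishes, and unit steps on $f(x)=x^2$ give $x_{k+1}=-x_k$. This example also contradicts [15, Theorem 2], because the safeguard in Algorithm 2 of that paper changes only a stored function value. We do not use that theorem.

## 4 The complexity of Algorithm 1

**Assumption II** For constants $\nu\in(0,1]$ and $L,D>0$, we have $f(x_0)-\inf f\le D$ and $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ for all $x,x'\in\mathbb R^n$.

Under this assumption, a move of length $(\|g(x)\|/L)^{1/\nu}$ from $x$ along $-g(x)$ lowers $f$ by at least $\frac{\nu}{1+\nu}L^{-1/\nu}\|g(x)\|^{1+1/\nu}$. Consequently

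$$\|g(x)\|\le G:=\big((1+1/\nu)L^{1/\nu}D\big)^{\nu/(1+\nu)}\qquad(x\in S).\tag{4.1}$$

The next proof allows individual directions to be almost orthogonal to the gradient, and bounds the number of such directions.

**Theorem 3** *Let Assumption II hold, and let $\phi(\alpha)\le\mu\alpha^p$ for all $\alpha>0$, where $\mu,p>0$. Put $a=\max\{0,\frac12-p\}$. If a run has $\|g_k\|>\epsilon>0$ for $0\le k<N$, then*

$$N\le\frac D\delta\left[\frac2\epsilon\Big(\frac{2L}{(1-\sigma)\epsilon}\Big)^{1/\nu}+\frac{(4\mu)^{1/p}}{\epsilon^2}\Big(\frac G\epsilon\Big)^{a/p}\right].\tag{4.2}$$

*In particular, $N=O(\epsilon^{-1-1/\min\{\nu,2p\}})$ as $\epsilon\to0$, with a constant independent of $n$.*

*Proof* We may assume $N\ge1$. For $0\le k<N$ put

$$Z=G/\epsilon,\qquad z_k=\gamma_k/\epsilon\in[1,Z],\qquad v_k=r_kz_k^{a-1}.$$

Then $v_0\le1$ and $\phi(\alpha_k)\le\mu(\Delta_k/\epsilon^2)^pz_k^{-2p}$. For $k+1<N$, multiplying (3.4) by $z_{k+1}^{a-1}\le1$ gives

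$$v_{k+1}\le1+\mu\Big(\frac{\Delta_k}{\epsilon^2}\Big)^pz_k^{-2p}\left[\Big(\frac{z_k}{z_{k+1}}\Big)^{1-a}+\Big(\frac{z_{k+1}}{z_k}\Big)^a\right]v_k.$$

Since $1-a-2p\le a$, each term in the bracket is at most $Z^a$ after multiplication by $z_k^{-2p}$. Therefore

$$v_{k+1}\le1+\tfrac12(\Delta_k/\eta)^pv_k,\qquad \eta=\epsilon^2(4\mu Z^a)^{-1/p}.\tag{4.3}$$

Call an index $k<N$ *good* if $v_k\le2$, and *bad* otherwise.

**Case (i): good indices.** Here $\gamma_k/r_k=\epsilon z_k^a/v_k\ge\epsilon/2$. By (3.3), $L\ell_k^\nu\ge(1-\sigma)\epsilon/2$. Then (3.1) gives

$$\Delta_k\ge\frac\epsilon2\Big(\frac{(1-\sigma)\epsilon}{2L}\Big)^{1/\nu}.$$

By (3.2), the first term of (4.2) bounds the number of good indices.

**Case (ii): bad indices.** Let $P_k=\log\max\{1,v_k/2\}$, so that $P_0=0$ and $P_k\ge0$. If $k+1$ is good, then $P_{k+1}-P_k\le0$. If $k+1$ is bad, then (4.3) gives

$$v_{k+1}\le2(v_{k+1}-1)\le(\Delta_k/\eta)^pv_k,$$

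and hence

$$P_{k+1}-P_k\le p\log(\Delta_k/\eta)\le p(\Delta_k/\eta-1).$$

Summation yields

$$0\le P_{N-1}\le p\sum_{k+1\text{ bad}}(\Delta_k/\eta-1).$$

So there are at most $D/(\delta\eta)$ bad indices, which is the second term of (4.2).

Finally, $2+a/p=\max\{2,1+1/(2p)\}$ and $1+1/\nu\ge2$, which gives the stated order. □

*Remark 4.1* For the algorithm of [15], $p=\mu=1$ and the second term in the bracket of (4.2) is $4\epsilon^{-2}$. The algorithm does not need to know $\nu$, $L$ or $D$. The bound counts iterations, not the function evaluations inside the line search.

## 5 Sharpness of the results

We first prescribe the iterates and gradients and then interpolate a function. This strategy is used for nonconvergence examples in [3, 7, 12] and for complexity examples in [1]. Our first construction is an escaping planar zigzag with alternating transverse gradients, a geometry that Diao [4] used with unit gradients for undamped methods. Our second follows Powell's idea [12] of moving back and forth along a limiting line. To overcome the damping, we let the gradient norms alternate between two scales.

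All examples are planar. They extend to $n>2$ by ignoring the extra variables in Theorems 4 and 5, and by adding their squares in Theorem 6.

An *orbit* is a sequence of points $x_k$, vectors $g_k\ne0$, directions $d_k$ and numbers $\alpha_k>0$ that obey $d_0=-g_0$, (1.2) and (2.1), with no function yet specified. The algebraic relations (3.1) hold for orbits. Put $e_k=d_k/\|d_k\|$ and $T_k=\sqrt{r_k^2-1}$. There is a unit vector $w_k\perp e_k$ such that

$$g_k=-\gamma_k(e_k+T_kw_k)/r_k.\tag{5.1}$$

If we choose $g_{k+1}=\pm\gamma_{k+1}w_k$, then $g_{k+1}^Td_k=0$ and $g_{k+1}^Ty_k=\gamma_{k+1}^2\pm\gamma_{k+1}\gamma_kT_k/r_k$. Thus (2.1) becomes

$$d_{k+1}=\gamma_{k+1}(B_ke_k\mp w_k),\qquad B_k=\phi(\alpha_k)\Big(r_k\frac{\gamma_{k+1}}{\gamma_k}\pm T_k\Big),\qquad T_{k+1}=|B_k|.\tag{5.2}$$

Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. We call a step *exact* if it ends at the first local minimizer of $f$ along the search ray and satisfies the strong Wolfe conditions.

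**Lemma 2** *Let $1\le N\le\infty$, and let positive numbers $\gamma_k$ ($k\le N$) and $\alpha_k$ ($k<N$) be given. Define*

$$T_0=0,\qquad r_k=\sqrt{1+T_k^2},\qquad T_{k+1}=\phi(\alpha_k)\Big(r_k\frac{\gamma_{k+1}}{\gamma_k}+T_k\Big),\tag{5.3}$$

*and $\Delta_k=\alpha_k\gamma_k^2$, $\ell_k=\Delta_kr_k/\gamma_k$. Suppose that, for some $h,H>0$,*

1. *$\ell_k\ge h$ and $\Delta_k\le H$ for all $k<N$, and $\Sigma=\sum_{k<N}\Delta_k<\infty$;*
2. *either $T_k$ is nondecreasing, or $T_k\ge2^k$ for all $k\ge1$.*

*Then there is a bounded $f\in C^\infty(\mathbb R^2)$ with $f(x_0)-\inf f\le\Sigma+2H$, and a run on $f$ whose first $N$ steps are exact and have the given step sizes and gradient norms.*

*If also $\gamma_k\le H/h$ for all $k$, then for each $\nu\in(0,1]$ the gradient of $f$ is $\nu$-Hölder with constant $C_0H/h^{1+\nu}$, where $C_0$ is an absolute constant.*

*Proof* Build an orbit with the upper sign in (5.2). Then

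$$e_{k+1}=\frac{T_{k+1}e_k-w_k}{r_{k+1}},\qquad\text{and (5.1) holds with}\qquad w_{k+1}=-\frac{e_k+T_{k+1}w_k}{r_{k+1}}.$$

The frames $(e_k,w_k)$ alternate in orientation. Hence the directions turn alternately left and right, through the angles $\operatorname{arccot}T_k\in(0,\pi/2]$ for $k\ge1$. By condition 2, these angles are nonincreasing or have sum at most $1$. In either case all $e_k$ lie in a sector of opening $\pi/2$. After a rotation, the first coordinates $\xi_k$ of the points $x_k$ satisfy

$$W_k:=\xi_{k+1}-\xi_k\ge h/\sqrt2.$$

Fix a compactly supported $\Psi\in C^\infty(\mathbb R)$ with $|\Psi|\le2$ and $\Psi(t)=t$ on $[-1,1]$. Let $b(t)=t^2/(1+t^2)$, so that $|b'|\le1$. Choose $c_k\in(0,H]$ with $\max\{c_k,c_{k+1}\}W_k/h<\Delta_k$ for $k<N$. For $x=(\xi,\zeta)$ put

$$f_k=-\sum_{j<k}\Delta_j,\qquad A_k(x)=f_k+H\Psi\Big(\frac{g_k^T(x-x_k)}H\Big)+c_k\,b\Big(\frac{\xi-\xi_k}h\Big).$$

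On the strip $\xi_k\le\xi\le\xi_{k+1}$ define

$$f=\chi(\lambda)A_k+(1-\chi(\lambda))A_{k+1},\qquad\lambda=(\xi-\xi_k)/W_k.$$

Put $f=A_0$ for $\xi\le\xi_0$ and, if $N<\infty$, $f=A_N$ for $\xi\ge\xi_N$. Near the line $\xi=\xi_k$ we have $f=A_k$. So $f$ is smooth, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Also $-\Sigma-2H\le f\le3H$.

At the point $x_k+\lambda(x_{k+1}-x_k)$ with $0\le\lambda\le1$, we have

$$A_k=f_k-\lambda\Delta_k+c_kb(\lambda W_k/h),\qquad A_{k+1}=f_{k+1}+c_{k+1}b((1-\lambda)W_k/h).$$

By the choice of the $c_k$, both expressions have negative derivative for $0\le\lambda<1$, and

$$A_k\ge f_{k+1}+(1-\lambda)\Delta_k\ge A_{k+1}.$$

Since $\chi'\le0$, the derivative of $f$ along the segment is negative for $\lambda<1$. Near $\lambda=1$ we have $f=A_{k+1}$, which has a strict local minimum there along the ray. Moreover $f_{k+1}=f_k+\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$. The step is therefore exact.

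If all $\gamma_k\le H/h$, then $\|\nabla^jA_k\|\le CH/h^j$ for $j=1,2$ and an absolute constant $C$. Since $|A_k-A_{k+1}|\le6H$ and $W_k\ge h/\sqrt2$, the same bounds hold for $f$ with a larger absolute $C$. Hence

$$\|g(x)-g(x')\|\le\frac{2CH}h\min\Big\{1,\frac{\|x-x'\|}h\Big\}\le\frac{2CH}{h^{1+\nu}}\|x-x'\|^\nu.\qquad\square$$

We first show that the condition in Theorem 1(a) is necessary.

**Theorem 4** *If $\limsup_{\alpha\to0}\phi(\alpha)/\sqrt\alpha=\infty$, then there are a bounded $f\in C^\infty(\mathbb R^2)$ and an infinite run with exact steps such that $\|g_k\|\ge1$ for all $k$.*

*Proof* The hypothesis and monotonicity give $\tau_j:=\phi(2^{-j})>0$ for all $j\ge0$. Put

$$\gamma_{2j}=1,\qquad\alpha_{2j}=2^{-j},\qquad\gamma_{2j+1}=(2^{-j}/\alpha_{2j+1})^{1/2},$$

where $\alpha_{2j+1}\in(0,2^{-j}]$ is still to be chosen. Then $\gamma_k\ge1$ and $\Delta_{2j}=\Delta_{2j+1}=2^{-j}$. By (5.3),

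$$T_{2j+1}\ge\tau_jr_{2j}\gamma_{2j+1},\qquad T_{2j+2}\ge\phi(\alpha_{2j+1})T_{2j+1}\ge\tau_j2^{-j/2}\frac{\phi(\alpha_{2j+1})}{\sqrt{\alpha_{2j+1}}}.$$

The hypothesis lets us choose $\alpha_{2j+1}$ so that

$$T_{2j+1}\ge2^{2j+1},\qquad T_{2j+2}\ge2^{2j+2}\max\{1,1/\tau_{j+1}\}.$$

For $j\ge1$ it follows that $\ell_{2j}=2^{-j}r_{2j}\ge1$ and $\ell_{2j+1}\ge2^{-j}\tau_jr_{2j}\ge1$. Also $\ell_0=1$. Apply Lemma 2 with $N=\infty$, $H=1$ and $h=\min\{1,\ell_1\}$. □

Next we show that the exponent in Theorem 3 is attained.

**Theorem 5** *Fix $\nu\in(0,1]$ and $L,D>0$. Let either*

(a) *$\phi$ be any damping function and $E=1+1/\nu$, or*

(b) *$\phi(\alpha)\ge\mu\min\{1,\alpha\}^p$ for all $\alpha>0$, with $\mu>0$ and $0<p<1/2$, and $E=1+1/(2p)$.*

*Then there is $c>0$ with the following property. For every sufficiently small $\epsilon>0$, there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumption II, and a run that takes at least $c\epsilon^{-E}$ exact steps before reaching $\|g_k\|\le\epsilon$.*

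*Proof* Put $\theta=2\epsilon$.

**Case (a).** Let $h=(C_0\theta/L)^{1/\nu}$ and $H=\theta h$. Take $\gamma_k=\theta$, $\alpha_k=h/\theta$ and $N=\lfloor D/H\rfloor-2$. Then $\Delta_k=H$ and $\ell_k\ge h$. Recursion (5.3) iterates a fixed nondecreasing map of $[0,\infty)$ into itself, starting from $0$, so $T_k$ is nondecreasing. Lemma 2 gives Hölder constant $L$ and $f(x_0)-\inf f\le D$. Finally, $N$ has order $\theta^{-1-1/\nu}$.

**Case (b).** Let $H=D/8$, $h=(C_0H/L)^{1/(1+\nu)}$ and $\Gamma=H/h$. These do not depend on $\theta$. Define $\eta$ and $\Lambda$ by

$$\mu^2\eta^{2p}\Gamma^{1-2p}\theta^{-1-2p}=4,\qquad\Lambda=\mu\Big(\frac\eta{\Gamma^2}\Big)^p\frac\Gamma\theta.$$

Then $\eta$ is a constant multiple of $\theta^{1+1/(2p)}$, and $\mu(\eta/\theta^2)^p=4/\Lambda$. Since $p<1/2$, we have $\eta/\theta^2\to0$ and $\Lambda\to\infty$ as $\theta\to0$. Take $\theta$ so small that $\eta\le\theta^2\le\min\{H,\Gamma^2\}$ and $\Lambda\ge2$.

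Let $\gamma_k=\theta$ for even $k$ and $\gamma_k=\Gamma$ for odd $k$, and put

$$\Delta_k=\max\{\eta,2^{-k}H\},\qquad\alpha_k=\Delta_k/\gamma_k^2,\qquad N=\lfloor D/(2\eta)\rfloor.$$

For $q_k=T_k/\gamma_k$, recursion (5.3) gives $q_1=\phi(\alpha_0)/\theta\ge\mu/\theta$ and

$$q_{k+1}\ge\phi(\alpha_k)\Big(1+\frac{\gamma_k}{\gamma_{k+1}}\Big)q_k\ge\begin{cases}\Lambda q_k,&k\text{ odd},\\(4/\Lambda)q_k,&k\text{ even}.\end{cases}$$

Hence $q_k\ge2^{k-1}\mu/\theta$ for odd $k$, and $q_k\ge2^{k-2}\Lambda\mu/\theta$ for even $k\ge2$. For $k\ge1$ this implies

$$T_k\ge2^k\mu\min\Big\{\frac\Gamma{2\theta},\frac\Lambda4\Big\},\qquad\ell_k\ge\Delta_kq_k\ge\frac{H\mu}{2\theta}.$$

Also $\ell_0=H/\theta$. So all hypotheses of Lemma 2 hold when $\theta$ is small. The Hölder constant is $L$, and $\Sigma+2H\le N\eta+4H\le D$. Finally, $N$ has order $\theta^{-1-1/(2p)}$. □

For bounded level sets we need a second interpolation lemma. Let $\omega_k=-1,0,1,0$ for $k\equiv0,1,2,3\pmod4$, and put

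$$t_k=\omega_k+\frac1{k+10},\qquad\bar x_k=(t_k,0),\qquad\rho_k=\frac1{3(k+11)^2},\qquad\kappa_k=2^{-k-2}\rho_k.$$

The sequence $\kappa_k$ decreases, and $\kappa_k\ge4^{-k}/1452$.

**Lemma 3** *Let the real number $a_k$ depend only on the parity of $k$. Suppose that an infinite planar orbit satisfies*

$$\|x_k-\bar x_k\|\le\kappa_k,\qquad\|g_k-(0,a_k)\|=O(2^{-k}),\qquad\Delta_k=O(2^{-k}),\qquad|g_{k+1}^Td_k|\le\sigma\gamma_k^2.$$

*Then it is a run with strong Wolfe steps for some coercive $f\in C^\infty(\mathbb R^2)$.*

*Proof* For $j\ne k$ we have $|t_j-t_k|\ge3\max\{\rho_j,\rho_k\}$. So the discs with centers $\bar x_k$ and radii $\rho_k$ are disjoint. The $k$th disc lies within distance $1/4$ of $(\omega_k,0)$.

Choose a coercive $F\in C^\infty(\mathbb R^2)$ such that $F(\xi,\zeta)=a_0\zeta$ within distance $1/4$ of $(\pm1,0)$, and $F(\xi,\zeta)=a_1\zeta$ within distance $1/4$ of the origin. Put $f_k=\sum_{j\ge k}\Delta_j$ and

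$$f(x)=F(x)+\sum_{k\ge0}\chi\Big(\frac{\|x-\bar x_k\|}{\rho_k}\Big)\big[f_k+g_k^T(x-x_k)-a_k\zeta\big].$$

The second coordinate of $x_k$ is $O(2^{-k})$, so the bracket is an affine function with coefficients $O(2^{-k})$. The derivatives of order $m$ of the $k$th summand are therefore $O((k+11)^{2m}2^{-k})$, uniformly in $x$. Thus the series defines a compactly supported $C^\infty$ function, and $f$ is smooth and coercive.

Since $\kappa_k<\rho_k/3$, we have $f(x)=f_k+g_k^T(x-x_k)$ near $x_k$. Hence $\nabla f(x_k)=g_k$ and $f(x_{k+1})=f(x_k)-\Delta_k$, which gives (1.3). The curvature condition is the last hypothesis. □

**Theorem 6** *In each of the following cases there are a coercive $f\in C^\infty(\mathbb R^2)$ and an infinite run with strong Wolfe steps that has the stated property.*

(a) *If $\phi(0+)>0$: $\|g_k\|\ge1$ for every $k$.*

(b) *If $\phi\not\equiv0$, for example $\phi(\alpha)=\alpha$: $\|g_k\|=1$ for every odd $k$.*

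*Proof* **Case (a).** Put $\tau=\min\{1,\phi(0+)\}$, $M=12000$ and $Z=1+2M^2/\tau^2$. Build an orbit with the lower sign in (5.2), taking $\gamma_k=1$ for even $k$, $\gamma_k=Z$ for odd $k$, and $\alpha_k=|t_{k+1}-t_k|/\|d_k\|$. For even $k$,

$$B_k\ge\tau(Z-1)r_k=2M^2r_k/\tau.$$

In particular $T_{k+1}\ge1$, so $r_{k+1}\le2T_{k+1}$. As $Z\ge4$, it follows that

$$B_{k+1}=\phi(\alpha_{k+1})(r_{k+1}/Z-T_{k+1})\le-\tau T_{k+1}/2\le-M^2r_k.$$

By induction, $B_k$ has sign $(-1)^k$, and $T_k\ge M^k$ for $k\ge1$.

Let $\varsigma_k$ be the sign of $t_{k+1}-t_k$, so that $\varsigma_{k+1}=(-1)^k\varsigma_k$. By (5.2), the angle between $\varsigma_{k+1}e_{k+1}$ and $\varsigma_ke_k$ is at most $1/T_{k+1}$. Hence there is a unit vector $e$ with

$$\|\varsigma_ke_k-e\|\le2M^{-k-1}.$$

By (5.1), the angle between $g_{k+1}=-\gamma_{k+1}w_k$ and $g_k$ is at most $1/T_k$ for $k\ge1$. Hence $g_k/\gamma_k=w+O(M^{-k})$ for a unit vector $w$. Since $g_{k+1}\perp e_k$, we have $w\perp e$. After an orthogonal transformation, $e=(1,0)$ and $w=(0,1)$.

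The increments of $x_k-\bar x_k$ are $(t_{k+1}-t_k)(\varsigma_ke_k-e)$, of norm at most $4M^{-k-1}$. Translate the orbit so that $x_k-\bar x_k\to0$. Then

$$\|x_k-\bar x_k\|\le8M^{-k-1}\le\kappa_k.$$

Moreover $\Delta_k=\ell_k\gamma_k/r_k=O(M^{-k})$ and $g_{k+1}^Td_k=0$. Lemma 3 applies with $a_0=1$ and $a_1=Z$.

**Case (b).** We construct two steps at a time, starting from $x_0=\bar x_0$. Let $k$ be even. Suppose that $x_k$ and all data of smaller index have been fixed, with $\|x_k-\bar x_k\|\le\kappa_{k+1}$. Let $e_k$ be the unit vector pointing from $x_k$ to $\bar x_{k+2}$.

We claim that for every small $\lambda>0$ we can choose $g_k$ so that $d_k=\lambda e_k$. For $k=0$, take $g_0=-\lambda e_0$. For $k>0$, formula (2.1) expresses $d_k$ as a polynomial map of $g_k$. This map vanishes at $0$, where its derivative is

$$-I+\frac{\phi(\alpha_{k-1})}{\gamma_{k-1}^2}\big(g_{k-1}d_{k-1}^T-d_{k-1}g_{k-1}^T\big).$$

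The second term is skew-symmetric, so the derivative is invertible. The inverse function theorem proves the claim. Since $d_k\ne0$ we have $g_k\ne0$, and (3.1) gives $\gamma_k\le\lambda$.

Write $\bar x_{k+1}=(1-\vartheta)\bar x_k+\vartheta\bar x_{k+2}$ with $\vartheta\in(0,1)$, and put

$$x_{k+1}=(1-\vartheta)x_k+\vartheta\bar x_{k+2},\qquad\alpha_k=\ell_k/\lambda.$$

Then $\|x_{k+1}-\bar x_{k+1}\|\le\kappa_{k+1}$. Let $g_{k+1}$ be the unit normal to $e_k$ with positive second coordinate. It equals $(0,1)+O(2^{-k})$, with an absolute constant. Neither $x_{k+1}$ nor $g_{k+1}$ depends on $\lambda$. By (2.1), $d_{k+1}=-g_{k+1}+Be_k$, where for $\lambda<1$

$$B=\phi(\ell_k/\lambda)\frac{\lambda(1-g_{k+1}^Tg_k)}{\gamma_k^2}\ge\phi(\ell_k/\lambda)\frac{1-\lambda}\lambda.$$

Because $\phi$ is nondecreasing and not identically zero, $B\to\infty$ as $\lambda\to0$.

Take the next step along $d_{k+1}$ with length $\ell_{k+1}=\|\bar x_{k+2}-x_{k+1}\|$. As $\lambda\to0$, we have $x_{k+2}\to\bar x_{k+2}$, and the three numbers

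$$\gamma_k\le\lambda,\qquad\Delta_k\le\lambda\ell_k,\qquad\Delta_{k+1}=\ell_{k+1}/\|d_{k+1}\|$$

tend to zero. Fix $\lambda$ so small that these three numbers are at most $2^{-k}$, that $\|x_{k+2}-\bar x_{k+2}\|\le\kappa_{k+3}$, and, if $k>0$, that $|g_k^Td_{k-1}|\le\sigma\gamma_{k-1}^2$. This completes the induction. Lemma 3 applies with $a_0=0$ and $a_1=1$. □

*Remark 5.1* The steps in Theorem 6 satisfy the strong Wolfe conditions, but we do not claim that they are first local minimizers. Part (b) shows that $\liminf$ cannot be replaced by $\lim$ in [15, Theorem 1], and that two consecutive indices are needed in Theorem 2.

**Corollary 1** *Let $n\ge2$ and $0<\delta<\sigma<1$, and let $\phi$ be nonnegative and nondecreasing.*

1. *Relation (1.5) holds for all infinite runs on all $C^1$ functions bounded below if and only if $\phi(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$.*
2. *It holds for all infinite runs on all $C^1$ functions with bounded initial level set if and only if $\phi(0+)=0$.*
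3. *Let $\phi(\alpha)=\mu\alpha^p$ or $\phi(\alpha)=\min\{1,\mu\alpha^p\}$ with $\mu,p>0$. Under Assumption II with fixed $\nu,L,D$, the worst-case number of iterations needed to reach $\|g_k\|\le\epsilon$ is $\Theta(\epsilon^{-1-1/\min\{\nu,2p\}})$ as $\epsilon\to0$.*

*Proof* Combine Theorems 1(a) and 4 for the first statement, Theorems 1(b) and 6(a) for the second, and Theorems 3 and 5 for the third. □

## 6 Conclusion

With the WWP line search, the adaptive three-term PRP algorithm of [15] satisfies $\liminf\|g_k\|=0$ for every $C^1$ function bounded below. Among nondecreasing damping functions, and for $n\ge2$, this property holds exactly when $\phi(\alpha)=O(\sqrt\alpha)$ near zero. The square root is also the threshold for efficiency: among the powers $\alpha^p$, the worst-case order for Lipschitz gradients is $\epsilon^{-2}$ exactly when $p\ge1/2$.

Two matters are left for further work. Our complexity lower bounds use iterates whose diameter grows as $\epsilon\to0$, so the exact exponent for level sets of fixed diameter is not settled here. We have also reported no numerical experiments, and the practical value of the factor $\min\{1,\mu\sqrt\alpha\}$ from Remark 2.1 remains to be tested.

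## References

1. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **20**(6), 2833–2852 (2010)
2. Chan-Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **10**, 100044 (2022)
3. Dai, Y.: Convergence properties of the BFGS algorithm. *SIAM J. Optim.* **13**(3), 693–701 (2002)
4. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
5. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2**(1), 21–42 (1992)
6. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (2022)
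7. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. *Math. Program.* **147**, 253–276 (2014)
8. Narushima, Y., Yabe, H., Ford, J.A.: A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM J. Optim.* **21**(1), 212–230 (2011)
9. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algorithms* (2024)
10. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3**, 35–43 (1969)
11. Polyak, B.T.: The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* **9**(4), 94–112 (1969)
12. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141. Springer, Berlin (1984)
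13. Wu, Y.: A modified three-term PRP conjugate gradient algorithm for optimization models. *J. Inequal. Appl.* **2017**, 97 (2017)
14. Yashtini, M.: On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optim. Lett.* **10**, 1361–1370 (2016)
15. Yuan, G., Yang, H., Zhang, M.: Adaptive three-term PRP algorithms without gradient Lipschitz continuity condition for nonconvex functions. *Numer. Algorithms* (2022)
16. Zhang, L., Zhou, W., Li, D.: A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26**(4), 629–640 (2006)
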